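\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{Distributed Gray-Box \(\mathcal{H}_2\) Synthesis Approaches the Centralized LMI Optimum in Logarithmically Many Rounds on Bounded-Degree Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Existing distributed gray-box synthesis replaces a network-wide linear matrix inequality (LMI) by conservative neighborhood conditions. We show that this loss can be made arbitrarily small. We consider \(M\) subsystems on any graph, with bounded degrees, local dimensions and model norms, a positive definite stage cost, and a prescribed bound on the Lyapunov matrix. Whenever the centralized gray-box LMI is feasible, a randomized protocol finds, with high probability, a robust controller whose guaranteed \(\mathcal{H}_2\) cost is within a factor \(1+\delta\) of the LMI optimum. For fixed \(\delta\), it takes \(O(\log M)\) exchanges between neighbors, with \(O(\log^3 M)\) real numbers per message. One version returns a one-hop controller and competes with the optimum over one-hop gains and block-diagonal Lyapunov matrices. Another competes with the unstructured optimum, using a controller whose range does not grow with \(M\). In the worst case, \(\Omega(\log M)\) exchanges are necessary.
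\end{abstract}

\begin{keyword}
Distributed controller synthesis, data-driven robust control, interconnected systems, linear matrix inequalities, randomized algorithms
\end{keyword}

\end{frontmatter}

\section{Introduction}

In a large interconnected system, models and measurements are usually held by many agents, each of which knows only part of its own dynamics. It is then desirable to compute the controller where this information resides. A distributed synthesis method should give up little performance relative to a central designer, and the effort of each agent should grow slowly with the size of the network.

\cite{NT} recently gave such a method for gray-box \(\mathcal H_2\) control. Their main theorem combines the multipliers of \cite{BSA}, which encode data and prior knowledge, with the Lyapunov decomposition of \cite{Conte}. It gives sufficient neighborhood LMIs, which are solved asymptotically by the Alternating Direction Method of Multipliers (ADMM). These LMIs are conservative in two ways. The Lyapunov matrix is block-diagonal and the gain is one-hop, and the coupling between neighborhoods is bounded by block-diagonal matrices. Either restriction can make a solvable problem infeasible (Section~\ref{sec:examples}). Here we remove both, while agents still communicate only with their neighbors.

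\subsection{Related Work}

Sufficient distributed conditions from noisy data were also derived by \cite{Steentjes} and \cite{Nakano}. \cite{Miller} and \cite{Yang} design structured controllers from data by solving a system-wide problem. \cite{Fattahi} learn controllers with localized responses when the identification error is small. For a known model, \cite{Zheng} split the block-diagonal Lyapunov LMI exactly over the cliques of a chordal extension. Such cliques can contain a constant fraction of all agents, even if the degrees are bounded. \cite{MR} compute gradients of the nominal cost by distributed simulation. \cite{Shin} and \cite{ZM} prove that limited-range controllers are near-optimal for a known model on graphs of subexponential growth. We know of no earlier method that approaches the centralized gray-box optimum on all bounded-degree graphs with polylogarithmic effort per agent.

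Our solver builds on matrix multiplicative weights with Gaussian sketches (\cite{AK}). At fixed accuracy, the standard implementation applies a new matrix polynomial of degree \(O(\log M)\) in each of \(O(\log M)\) iterations. We save one logarithm by using a running product, as in the iteration of \cite{Oja}, with a complex step size. The idea of bounding a sum of noncommuting matrices through such products comes from the multivariate Golden--Thompson inequality of \cite{SBT} and its use by \cite{Garg}. Discarding each sketch after one use is the sketch switching of \cite{BJWY}. Our lower bound is an indistinguishability argument in the spirit of \cite{KMW} and \cite{FM}.

\subsection{Main Contributions}

We assume a positive definite stage cost and fix bounds on the degrees, local dimensions, model norms and Lyapunov matrix. The benchmark is the centralized LMI with a common Lyapunov function and one multiplier per agent. Theorem~\ref{thm:main} gives two protocols, each of which comes within a factor \(1+\delta\) of its benchmark with high probability in \(O(\log M)\) rounds.
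\begin{enumerate}[(i)]
\item The first uses one-hop gains and block-diagonal Lyapunov matrices, as \cite{NT} do, and competes with the centralized optimum in that class. It applies whenever their LMIs are feasible, and in further cases.
\item The second competes with the centralized optimum over all gains and Lyapunov matrices. Its controller needs several exchanges per sampling instant, but their number is independent of \(M\).
\end{enumerate}
Neither protocol needs a small noise level or a growth condition on the graph. Theorem~\ref{thm:lower} shows that the order \(\log M\) is optimal.

\subsection{Notation}

We write \(|\cdot|\) for the Euclidean norm. For matrices, \(\|\cdot\|\), \(\|\cdot\|_F\) and \(\|\cdot\|_\infty\) are the spectral norm, the Frobenius norm and the largest absolute row sum. Symmetric matrices satisfy \(\|S\|\le\|S\|_\infty\). We set \(\langle X,S\rangle=\tr(X^\top S)\) and write \((a,b)\) for stacked vectors. Constants hidden by \(O(\cdot)\) in lemmas and proofs are absolute.

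\section{Problem Formulation}

The subsystems \(\mathcal V=\{1,\dots,M\}\) are the vertices of an undirected graph, and \(\mathcal N_i\) consists of \(i\) and its neighbors. Let \(x\), \(u\) and \(d\) be the stacked states, inputs and disturbances, and put \(\xi=(x,u)\). The dynamics and performance output are
\begin{equation}\label{eq:sys}
x^+=(\Theta+B_w\Delta\Gamma)\xi+B_dd,\qquad y=(\xi,H\xi).
\end{equation}
The matrices \(B_w\), \(\Delta\) and \(B_d\) are block-diagonal. The block rows \(\Theta_i\), \(\Gamma_i\) and \(H_i\) act only on \(x_{\mathcal N_i}\) and \(u_i\). Agent \(i\) knows these rows and the blocks \(B_{w,i}\), \(B_{d,i}\), but not \(\Delta_i\).

\begin{rem}\label{rem:output}
Any neighborhood output with \(|y_i|^2\ge|x_i|^2+|u_i|^2\) has the same norm as one of the form \eqref{eq:sys}. A general output can be augmented by a small multiple of \((x_i,u_i)\) and then rescaled. The LMI of \cite{NT} that contains the output is strict, so each of their feasible points survives a sufficiently small augmentation. Our constants then depend on its size.
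\end{rem}

Agent \(i\) holds samples of \((x_{\mathcal N_i},u_i,x_i^+)\). Let \(R_i\) and \(Z_i\) be the matrices whose columns are the sampled values of \(x_i^+-\Theta_i\xi\) and \(\Gamma_i\xi\). The dataset may be empty.

\begin{assum}\label{as:data}
The true \(\Delta_i\) lies in the set \(\mathcal U_i\) of matrices satisfying \(\Delta_i\Delta_i^\top\preceq\bar\delta_iI\) and \(R_i=B_{w,i}\Delta_iZ_i+B_{d,i}\Omega\) for some \(\Omega\) with \([\Omega\ \ I]P_{d,i}[\Omega\ \ I]^\top\succeq0\). Agent \(i\) knows \(\bar\delta_i>0\) and the symmetric matrix \(P_{d,i}\).
\end{assum}

Let \(\mathcal U=\prod_i\mathcal U_i\) and \(G=[\Theta^\top\ \Gamma^\top\ H^\top]\).

\begin{assum}\label{as:bounds}
A number \(L\ge1\) bounds every \(|\mathcal N_i|\), the dimensions of all local signals, \(\|G\|\), and every \(\bar\delta_i^{1/2}\|B_{w,i}\|\). The disturbance is scaled so that \(\|B_d\|=1\).
\end{assum}

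\begin{assum}\label{as:comm}
In one \emph{round}, each agent may send a message to each neighbor. Agents know \(M\), \(L\) and the design parameters. They compute with real numbers, draw independent Gaussian samples, and solve their local convex programs exactly.
\end{assum}

A gain has \emph{range} \(r\) if \(K_{ij}=0\) whenever \(i\) and \(j\) are more than \(r\) edges apart. We call \(P\succ0\) a \emph{certificate} for \(K\) if \(V(x)=x^\top Px\) satisfies
\begin{equation}\label{eq:cert}
V(x^+)+|y|^2\le V(x)\quad\forall x,\ \forall\Delta\in\mathcal U,
\end{equation}
where \(u=Kx\) and \(d=0\). Its \emph{cost} is \(\tr(B_d^\top PB_d)\). Since \(|y|\ge|x|\), a certificate proves closed-loop stability for every \(\Delta\in\mathcal U\). Summing \eqref{eq:cert} along the impulse responses shows that the cost bounds the squared \(\mathcal H_2\) norm of \(d\mapsto y\).

\section{Main Results}

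The design parameters are a bound \(\beta\ge1\) on the Lyapunov matrix, an accuracy \(\delta\in(0,1)\), and a failure probability \(\alpha\in(0,1)\). We set
\[
\varepsilon=\delta/(c_0\beta^2L^2),\qquad \Lambda=32L^4/\varepsilon,
\]
where \(c_0\) is a sufficiently large absolute constant. The letter \(C\) denotes quantities bounded by a universal polynomial in \(L\), \(\beta\) and \(1/\delta\).

\subsection{Relaxing the \(\mathcal H_2\) Design Conditions}

A small violation of \eqref{eq:cert} can be repaired without changing the gain. This allows us to stop after finitely many rounds.

\begin{lem}\label{lem:repair}
Let \(0\prec P\preceq2\beta I\) and \(0\le\theta<1/(2\beta)\). If
\begin{equation}\label{eq:approx}
V(x^+)+|y|^2\le(1+\theta)V(x)\quad\forall x,\ \forall\Delta\in\mathcal U
\end{equation}
under \(u=Kx\), then \(P/(1-2\beta\theta)\) is a certificate for \(K\).
\end{lem}

\begin{pf}
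We have \(\theta V(x)\le2\beta\theta|y|^2\). Hence \(V(x^+)+(1-2\beta\theta)|y|^2\le V(x)\). \qed
\end{pf}

\subsection{Multipliers and the Centralized Benchmark}

We identify symmetric matrices with quadratic forms. The data and prior multipliers of \cite{BSA}, applied to agent \(i\), are the following forms in \((p_i,\zeta_i)\):
\begin{gather*}
\begin{bmatrix}R_i^\top p_i-Z_i^\top\zeta_i\\B_{d,i}^\top p_i\end{bmatrix}^\top
P_{d,i}
\begin{bmatrix}R_i^\top p_i-Z_i^\top\zeta_i\\B_{d,i}^\top p_i\end{bmatrix},\\
\bar\delta_i|B_{w,i}^\top p_i|^2-|\zeta_i|^2.
\end{gather*}
Let \(\mathcal P_i\) be the closed convex cone generated by these two forms and all positive semidefinite forms. A family \(\Pi=(\Pi_i)\) is \emph{admissible} if \(\Pi_i\in\mathcal P_i\) for all \(i\). We write \(\pi(p,\zeta)=\sum_i\Pi_i(p_i,\zeta_i)\). By the definition of \(\mathcal U_i\), admissibility implies
\begin{equation}\label{eq:valid}
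\pi(p,\Delta^\top B_w^\top p)\ge0\quad\forall p,\ \forall\Delta\in\mathcal U.
\end{equation}

For matrices \(E=E^\top\) and \(Y\), put \(\Psi q=(Eq,Yq)\). With \(w=(p,\zeta,h)\), define
\begin{equation}\label{eq:Q}
\begin{aligned}
\mathcal Q(q,w,e)={}&q^\top Eq+p^\top Ep+|h|^2+|e|^2\\
&-\pi(p,\zeta)-2(Gw+e)^\top\Psi q.
\end{aligned}
\end{equation}
This form is affine in \((E,Y,\Pi)\). The \emph{centralized gray-box problem} is
\begin{equation}\label{eq:central}
\begin{gathered}
\inf\ \tr(B_d^\top E^{-1}B_d)\\
\text{s.t. }\ \mathcal Q\succeq0,\quad E\succeq\beta^{-1}I,\quad\Pi\text{ admissible}.
\end{gathered}
\end{equation}
Its value is denoted by \(\gamma_{\rm u}^2\). The \emph{structured} problem also requires \(E\) to be block-diagonal and \(Y\) to have range one. Its value is \(\gamma_{\rm s}^2\ge\gamma_{\rm u}^2\). An infeasible problem has value \(\infty\).

Taking \(w=0\) and \(e=\Psi q\) in \eqref{eq:Q} gives \(q^\top Eq\ge|\Psi q|^2\ge|Eq|^2\). Feasible points therefore satisfy
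\begin{equation}\label{eq:bounded}
E\preceq I,\qquad\|\Psi\|\le1,\qquad\tr(B_d^\top E^{-1}B_d)\ge1.
\end{equation}

\begin{lem}\label{lem:Q}
Let \(E\succeq\beta^{-1}I\), let \(\Pi\) be admissible, and let \(\mathcal Q\succeq-\varepsilon'I\) with \(\varepsilon'\ge0\). Then \(P=E^{-1}\) and \(K=YE^{-1}\) satisfy \eqref{eq:approx} with \(1+\theta=(1+2\varepsilon'\beta L^2)^2\).
\end{lem}

\begin{pf}
Take \(q=Px\), so that \(\Psi q=\xi\), and take \(\zeta=\Delta^\top B_w^\top p\). Then \(|q|^2\le\beta V(x)\) and \(|p|^2+|\zeta|^2\le2\beta L^2p^\top Ep\). By \eqref{eq:valid},
\begin{multline*}
2(p^\top x^++h^\top H\xi+e^\top\xi)\\
\le(1+2\varepsilon'\beta L^2)\big(V(x)+p^\top Ep+|h|^2+|e|^2\big).
\end{multline*}
Now choose \((p,h,e)=(Px^+,H\xi,\xi)/(1+2\varepsilon'\beta L^2)\). \qed
\end{pf}

In particular, feasible points of \eqref{eq:central} give certificates. Both benchmarks are at least as good as the earlier distributed conditions.

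\begin{prop}\label{prop:compare}
Suppose that the synthesis LMIs of \cite{NT} hold for \eqref{eq:sys}, with Lyapunov blocks \(E_i\succeq\beta^{-1}I\) and levels \(\gamma_i\). Then \(\gamma_{\rm s}^2<\sum_i\gamma_i^2\).
\end{prop}

\begin{pf}
Assemble their variables into a block-diagonal \(E\) and a range-one \(Y\). After a Schur complement, their \(i\)th stability LMI gives
\begin{multline*}
\Pi_i(p_i,\zeta_i)+2(\Theta_i^\top p_i+\Gamma_i^\top\zeta_i)^\top\Psi q+|y_i|^2\\
\le p_i^\top E_ip_i+q_i^\top E_iq_i+q_{\mathcal N_i}^\top F_iq_{\mathcal N_i},
\end{multline*}
where \(\Pi_i\in\mathcal P_i\) and \(y_i\) is evaluated at \(\xi=\Psi q\). Their coupling constraints make the sum of the \(F_i\) terms nonpositive. Sum over \(i\) and use \(|y|^2\ge2(H^\top h+e)^\top\Psi q-|h|^2-|e|^2\) to obtain \(\mathcal Q\succeq0\). Their remaining LMIs give \(\tr(B_{d,i}^\top E_i^{-1}B_{d,i})<\gamma_i^2\). \qed
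\end{pf}

Problem \eqref{eq:central} does not bound the multipliers, but they can be bounded at little cost. In what follows, \(\widehat\Pi\) denotes a matrix that is block-diagonal up to a permutation, whose blocks are zeros and one or more copies of each \(\Pi_i\).

\begin{lem}\label{lem:clip}
Let \(\Pi\) be admissible and \(\widehat\Pi\preceq S\), where \(\|S\|\le4L^2\). Put \(\Pi_i^*=\phi(\Pi_i)\) with \(\phi(t)=\Lambda^2/(\Lambda-t)-\Lambda\). Then \(\Pi^*\) is admissible, \(\|\Pi_i^*\|\le\Lambda\), and \(\widehat{\Pi^*}\preceq S+\varepsilon I\).
\end{lem}

\begin{pf}
All eigenvalues of \(\Pi_i\) are at most \(4L^2\le\Lambda/2\). For \(t\le\Lambda/2\) we have \(|\phi(t)|\le\Lambda\) and \(\phi(t)-t=t^2/(\Lambda-t)\ge0\), which proves the first two claims. Since \(\phi(0)=0\) and inversion reverses the order of positive definite matrices, \(\widehat{\Pi^*}=\phi(\widehat\Pi)\preceq\phi(S)\). Finally, \(\phi(S)-S\preceq(2\|S\|^2/\Lambda)I\preceq\varepsilon I\). \qed
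\end{pf}

\subsection{Distributed Optimization with a Global LMI}

Suppose that agent \(i\) owns a variable \(z_i\) in a nonempty compact convex set \(\mathcal Z_i\), and a continuous convex function \(f_i(z_i)\). Let \(\mathcal Z=\prod_i\mathcal Z_i\) and \(f=\sum_if_i\). Consider a symmetric \(D\times D\) matrix
\[
\mathcal L(z)=\mathcal L_0+\textstyle\sum_i\mathcal L_i(z_i)
\]
with linear \(\mathcal L_i\), whose coordinates are divided among the agents. We call it \emph{local} if two operations are available for every vector \(v\) stored by the agents, using messages of at most \(C\) numbers:
\begin{enumerate}[(a)]
\item in one round, agent \(i\) obtains the linear function \(z_i\mapsto v^\top\mathcal L_i(z_i)v\);
\item once \(z\) is chosen, agent \(i\) obtains its part of \(\mathcal L(z)v\) in two rounds.
\end{enumerate}
Let \(\rho\ge1\) bound \(\|\mathcal L(z)\|_\infty\) on \(\mathcal Z\), and let \(F\ge\max f-\min f\). Define
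\[
\mu=\frac{\varepsilon}{6\rho},\qquad\eta=\frac\mu2,\qquad
\mathcal A(z)=-\frac{\mathcal L(z)+\frac32\varepsilon I}{3\rho}.
\]
Then \(\|\mathcal A(z)\|_\infty\le1\). Let \(T\), \(m\) and \(T'\) be the least positive integers with
\begin{align*}
T&\ge16\mu^{-3}\log\big((T+1)D(1+TF/\varepsilon)\big),\\
m&\ge256\mu^{-2}\log(12D^2T/\alpha),\\
(1+2\mu)^{T'}&>D(3/\alpha)^{3/2}.
\end{align*}

The solver propagates vector polynomials \(v(s)\), called \emph{probes}. Each is stored through its real coefficients in powers of \(s-1\).
\begin{enumerate}[1.]
\item Draw batches \(0,\dots,T-1\), each consisting of \(m\) independent standard Gaussian vectors in \(\mathbb R^D\). These are the initial, constant probes.
\item For \(t=0,\dots,T-1\), let \(\widehat X_t=\frac1m\sum cc^\top\), where \(c\) runs over the coefficients of \(s\,v(s)\) for all probes \(v\) in batch \(t\). Choose
\begin{equation}\label{eq:best}
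z^t\in\argmin_{z\in\mathcal Z}\ \frac D\varepsilon f(z)+\langle\widehat X_t,\mathcal A(z)\rangle.
\end{equation}
Discard batch \(t\). With \(\mathcal A_t=\mathcal A(z^t)\), replace every remaining probe by \((I+\eta s\mathcal A_t)v(s)\).
\item Return \(\bar z=\frac1T\sum_tz^t\). Draw a fresh standard Gaussian \(g\) and compute
\[
v_{\rm test}=\Big(I-\frac{\mathcal L(\bar z)+2\varepsilon I}{3\rho}\Big)^{T'}g.
\]
An agent \emph{rejects} if one of its entries of \(v_{\rm test}\) exceeds \(\sqrt{3D/\alpha}\) in absolute value.
\end{enumerate}
The matrix \(\widehat X_t\) is never formed. By (a), problem \eqref{eq:best} separates into one problem per agent. The solver takes at most \(3T+2T'\) rounds and handles at most \(mT(T+2)\) vectors in parallel. No step needs a network-wide sum or normalization.

The analysis uses two lemmas. The first is a standard sketching bound.

\begin{lem}\label{lem:sketch}
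Let \(W_j\) be finitely many fixed matrices of equal size with \(D\) rows, and let \(g_1,\dots,g_m\) be independent standard Gaussian vectors. Put \(X=\sum_jW_jW_j^\top\) and \(\widehat X=\frac1m\sum_{l,j}W_jg_lg_l^\top W_j^\top\). For \(\nu\in(0,1]\), with probability at least \(1-4D^2e^{-m\nu^2/16}\),
\[
|\langle\widehat X-X,S\rangle|\le\nu\|S\|_\infty\tr X\quad\forall S=S^\top.
\]
\end{lem}

\begin{pf}
Lemma~1 of \cite{LM} implies that a sum of independent \(\chi_1^2\) variables with nonnegative weights \(a_j\) deviates from its mean by more than \(2|a|\sqrt\tau+2\tau\max_ja_j\) with probability at most \(2e^{-\tau}\). For fixed \(v\), the variable \(v^\top\widehat Xv\) is such a sum. Its mean is \(v^\top Xv\), and its weights satisfy \(|a|\le v^\top Xv/\sqrt m\) and \(a_j\le v^\top Xv/m\). With \(\tau=m\nu^2/16\), the relative deviation is at most \(\nu\).

Apply this to all sums and differences of two coordinate vectors. Polarization gives \(|\widehat X_{jk}-X_{jk}|\le\nu(X_{jj}+X_{kk})/2\). Multiply by \(|S_{jk}|\) and sum. \qed
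\end{pf}

The second lemma passes from a product of matrices to their sum.

\begin{lem}\label{lem:disc}
Let \(U(s)\) be a real matrix polynomial with \(U(0)=I\) and \(U'(0)\) symmetric. Let \(a,b>0\). If
\[
\log\|U(s)\|\le\min(a|s|^2,b)
\]
for all complex \(s\) with \(|s-1|=1\), then \(U'(0)\preceq4\sqrt{ab}\,I\).
\end{lem}

\begin{pf}
Put \(r=\sqrt{b/a}\). On the circle we have \(2\operatorname{Re}s=|s|^2\), and so
\[
\operatorname{Re}\frac{s}{s+r}=\frac{(1+r/2)|s|^2}{(1+r)|s|^2+r^2}
\ge\frac14\min\Big(\frac{|s|^2}{r^2},1\Big).
\]
For a real unit vector \(v\), the function
\[
\psi(s)=v^\top U(s)v\,\exp\big(-4bs/(s+r)\big)
\]
is holomorphic near the closed disc, and \(|\psi|\le1\) on its boundary. By the maximum principle, \(\psi(s)\le1=\psi(0)\) for \(s\in[0,2]\). Hence \(0\ge\psi'(0)=v^\top U'(0)v-4b/r\). \qed
\end{pf}

\begin{thm}\label{thm:solver}
With probability at least \(1-\alpha\), both of the following hold.
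\begin{enumerate}[(i)]
\item If no agent rejects, then \(\mathcal L(\bar z)\succeq-3\varepsilon I\).
\item If \(z^*\in\mathcal Z\) and \(\mathcal L(z^*)\succeq-\varepsilon I\), then no agent rejects and \(f(\bar z)\le f(z^*)+\varepsilon\).
\end{enumerate}
\end{thm}

\begin{pf}
Let \(U_0=I\) and \(U_{t+1}(s)=(I+\eta s\mathcal A_t)U_t(s)\). Write \(\operatorname{avg}\) for the mean over the circle \(|s-1|=1\), and set
\[
\Phi_t=\operatorname{avg}\|U_t\|_F^2,\qquad
X_t=\operatorname{avg}|s|^2U_tU_t^{\mathsf H}.
\]
On this circle,
\begin{equation}\label{eq:circle}
(I+\eta s\mathcal A_t)^{\mathsf H}(I+\eta s\mathcal A_t)
=I+\eta|s|^2(\mathcal A_t+\eta\mathcal A_t^2).
\end{equation}
Therefore \(\Phi_0=D\) and
\begin{equation}\label{eq:potential}
\Phi_{t+1}-\Phi_t=\eta\langle X_t,\mathcal A_t+\eta\mathcal A_t^2\rangle.
\end{equation}

\emph{Probability estimates.} Expand \(sU_t(s)=\sum_jW_j(s-1)^j\). Parseval's identity gives \(X_t=\sum_jW_jW_j^\top\). The polynomial \(U_t\) depends only on batches before \(t\). Conditioning on those batches and using Lemma~\ref{lem:sketch} with \(\nu=\mu/4\), we obtain
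\begin{equation}\label{eq:good}
|\langle\widehat X_t-X_t,\mathcal A(z)\rangle|\le\tfrac\mu4\tr X_t
\quad\forall t<T,\ z\in\mathcal Z,
\end{equation}
except with probability \(\alpha/3\). Let \(v_0\) be a unit eigenvector for the least eigenvalue of \(\mathcal L(\bar z)\). It is independent of \(g\). Each of the inequalities \(|g|^2\le3D/\alpha\) and \(|v_0^\top g|\ge\alpha/3\) fails with probability at most \(\alpha/3\). From now on, assume these two inequalities and \eqref{eq:good}.

\emph{Proof of (i).} If the least eigenvalue is below \(-3\varepsilon\), then
\[
|v_{\rm test}|\ge(1+2\mu)^{T'}\alpha/3>D\sqrt{3/\alpha}.
\]
Some entry then exceeds the threshold.

\emph{Proof of (ii).} We have \(\mathcal A(z^*)\preceq-\mu I\). Using \eqref{eq:best} once and \eqref{eq:good} twice gives
\[
\langle X_t,\mathcal A_t\rangle\le\frac D\varepsilon\big(f(z^*)-f(z^t)\big)-\frac\mu2\tr X_t.
\]
Since \(\eta\mathcal A_t^2\preceq(\mu/2)I\), summing \eqref{eq:potential} yields
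\[
0\le\Phi_T\le D+\frac{\eta D}{\varepsilon}\sum_{t<T}\big(f(z^*)-f(z^t)\big).
\]
As \(\eta T\ge1\), convexity gives \(f(\bar z)\le f(z^*)+\varepsilon\). We also obtain \(\Phi_T\le D(1+TF/\varepsilon)\).

The polynomial \(U_T\) has at most \(T+1\) coefficients. By Parseval and Cauchy--Schwarz, \(\|U_T(s)\|^2\le(T+1)\Phi_T\) on the circle. By \eqref{eq:circle}, also \(\log\|U_T(s)\|\le\eta T|s|^2\) there. Thus Lemma~\ref{lem:disc} applies with
\[
a=\eta T,\quad b=\tfrac12\log\big((T+1)D(1+TF/\varepsilon)\big)\le\frac{\mu^3T}{32}.
\]
Since \(U_T'(0)=\eta T\mathcal A(\bar z)\), it gives \(\mathcal A(\bar z)\preceq\mu I\), that is, \(\mathcal L(\bar z)\succeq-2\varepsilon I\). The matrix in Step~3 then has its spectrum in \([0,1]\). Hence \(|v_{\rm test}|\le|g|\), and no agent rejects. \qed
\end{pf}

\subsection{Eliminating the Dense Variables}

In the unstructured problem, \(E\) and \(Y\) are too large to store locally. We replace them by two inequalities in the multipliers alone. These are finite-horizon counterparts of the two conditions in the elimination lemma (\cite{GA}).

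Let \(\mathbf w=(w_0,\dots,w_{N-1})\), where \(w_k=(p_k,\zeta_k,h_k)\), and put \(w_N=0\). Write \((q,0)\) for the state-input vector with zero input. Define
\begin{align*}
\mathcal T(\mathbf w)&=\sum_{k<N}\Big(|h_k|^2-\pi(p_k,\zeta_k)+|(p_k,0)-Gw_{k+1}|^2\Big),\\
\mathcal J(q,\mathbf w)&=|(q,0)-Gw_0|^2+\mathcal T(\mathbf w).
\end{align*}
With \(\mathbf w'=(w_1,\dots,w_{N-1},0)\), these forms obey
\begin{equation}\label{eq:shift}
\mathcal T(\mathbf w)=|h_0|^2-\pi(p_0,\zeta_0)+\mathcal J(p_0,\mathbf w').
\end{equation}
Let \(\mathcal L_{\rm u}(\Pi)\) be the direct sum of \(\mathcal T\) and \(\mathcal J-|q|^2/\beta\). Let \(\mathcal Z_{\rm u}\) be the set of admissible \(\Pi\) with all \(\|\Pi_i\|\le\Lambda\), and define the convex set
\[
\mathcal C=\{\Pi\in\mathcal Z_{\rm u}:\mathcal L_{\rm u}(\Pi)\succeq-3\varepsilon I\}.
\]
Put \(\mathcal T_\varepsilon=\mathcal T+4\varepsilon|\mathbf w|^2\), and let \(J=J(\Pi)\) be the matrix of \(\mathcal J+4\varepsilon|\mathbf w|^2\). For \(\Pi\in\mathcal C\) and \(v=(q,\mathbf w)\),
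\begin{equation}\label{eq:coercive}
\mathcal T_\varepsilon\succeq\varepsilon I,\qquad
v^\top Jv\ge\frac{|q|^2}{2\beta}+\varepsilon|\mathbf w|^2\ge\varepsilon|v|^2.
\end{equation}

We can write \(J(\Pi)=J(0)-\widehat\Pi\). For \(\Pi\in\mathcal Z_{\rm u}\), each row of \(\mathcal L_{\rm u}\), \(J\) and \(\widehat\Pi\) has at most \(C\) nonzero entries, each of size at most \(C\), whatever \(M\) and \(N\) are. Fix a bound \(\rho\) on their absolute row sums with \(\Lambda\le\rho\le C\). Put \(\kappa=\rho/\varepsilon\) and choose \(N\le C\) such that
\begin{equation}\label{eq:N}
r:=(1-1/\kappa)^N\le\varepsilon/(3\kappa).
\end{equation}

For \(\Pi\in\mathcal C\), define \(P(\Pi)\) by
\begin{equation}\label{eq:V}
x^\top P(\Pi)x=\max_{v=(q,\mathbf w)}\big(2x^\top q-v^\top Jv\big).
\end{equation}
The choice \(v=(x,\mathbf0)\) and \eqref{eq:coercive} give \(I\preceq P(\Pi)\preceq2\beta I\). The controller takes \(N\) gradient steps for \eqref{eq:V}:
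\begin{equation}\label{eq:rich}
v^0=0,\qquad v^{k+1}=v^k+\rho^{-1}\big((x,\mathbf0)-Jv^k\big).
\end{equation}
We define \(K(\Pi)x\) as the input part of \(-Gw_0\), evaluated at \(v^N\). This is a static linear gain. A product with \(G\) or \(G^\top\) takes one round, and the input part of \(Gw_0\) needs no communication. Hence \(K(\Pi)x\) is computed in \(2N\) rounds, and \(K(\Pi)\) has range \(2N\). The underlying locality principle is that of \cite{DMS}.

\begin{lem}\label{lem:necessary}
If \((E,Y,\Pi)\) is feasible for \eqref{eq:central}, there is \(\Pi^*\in\mathcal Z_{\rm u}\) with \(\mathcal L_{\rm u}(\Pi^*)\succeq-\varepsilon I\) and \(P(\Pi^*)\preceq E^{-1}/(1-\beta\varepsilon)\).
\end{lem}

\begin{pf}
In \eqref{eq:Q}, take first \(q=0\), \(e=0\), and then \(e=(q,0)-Gw\). This gives
\begin{align*}
0&\le|h|^2-\pi(p,\zeta)+p^\top Ep,\\
q^\top Eq&\le|(q,0)-Gw|^2+|h|^2-\pi(p,\zeta)+p^\top Ep.
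\end{align*}
Also \(\mathcal J(q,\mathbf0)=|q|^2\ge q^\top Eq\). Induction on the last nonzero index of \(\mathbf w\), using \eqref{eq:shift}, shows that \(\mathcal T\ge0\) and \(\mathcal J\ge q^\top Eq\).

Both inequalities have the form \(\widehat\Pi\preceq S\) with \(\|S\|\le2+2L^2\le4L^2\). Lemma~\ref{lem:clip} supplies a single \(\Pi^*\) for which both hold up to \(\varepsilon I\). Thus \(\mathcal L_{\rm u}(\Pi^*)\succeq-\varepsilon I\) and
\[
v^\top J(\Pi^*)v\ge q^\top Eq-\varepsilon|q|^2\ge(1-\beta\varepsilon)q^\top Eq.
\]
Insert this into \eqref{eq:V}. \qed
\end{pf}

\begin{lem}\label{lem:sufficient}
For every \(\Pi\in\mathcal C\), the pair \(P(\Pi)\), \(K(\Pi)\) satisfies \eqref{eq:approx} with \(\theta=O(\varepsilon\beta L^2)\).
\end{lem}

\begin{pf}
Let \(V(x)=x^\top P(\Pi)x\), and let \(v^*=(q^*,\mathbf w^*)\) be the maximizer in \eqref{eq:V}. Then \(V(x)=v^{*\top}Jv^*\) and \(v^N=(I-(I-J/\rho)^N)v^*\). Consequently
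\begin{equation}\label{eq:iterate}
\begin{gathered}
|v^N-v^*|\le r|x|/\varepsilon,\qquad (v^N)^\top Jv^N\le V(x),\\
2x^\top q^N-(v^N)^\top Jv^N\ge(1-r^2)V(x).
\end{gathered}
\end{equation}
The matrix \(J\) is block tridiagonal in \((q,w_0,\dots,w_{N-1})\), so the last block of \(v^N\) is zero.

We first analyze the exact maximizer. Put \(\xi=(q^*,0)-Gw_0^*\). Stationarity in \(q\) shows that \(\xi=(x,u^*)\) for some \(u^*\). Stationarity in \(\mathbf w\) shows that \(\mathbf w^*\) is a critical point of \(2\xi^\top Gw_0-\mathcal T_\varepsilon(\mathbf w)\), which is concave by \eqref{eq:coercive}. Since \(\xi^\top Gw_0^*=x^\top q^*-|\xi|^2\), its maximum is \(V(x)-|\xi|^2\). Therefore
\begin{equation}\label{eq:saddle}
V(x)\ge|\xi|^2+2\xi^\top Gw_0-\mathcal T_\varepsilon(\mathbf w)\quad\forall\mathbf w.
\end{equation}

Fix \(\Delta\in\mathcal U\), and let \(x^+\) and \(y\) correspond to \(\xi\). Let \((q',\mathbf w')\) be the \(N\)th iterate of \eqref{eq:rich} for the state \(x^+\). Its last block vanishes, so we may form \(\mathbf w\) by placing
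\[
w_0=(q',\Delta^\top B_w^\top q',H\xi)
\]
in front of \(\mathbf w'\). Then \(\xi^\top Gw_0=q'^\top x^++|H\xi|^2\). Equations \eqref{eq:valid}, \eqref{eq:shift}, \eqref{eq:iterate} and \eqref{eq:saddle} give
\[
V(x)\ge|y|^2+(1-r^2)V(x^+)-4\varepsilon|w_0|^2.
\]
By \eqref{eq:coercive} and \eqref{eq:iterate}, \(|q'|^2\le2\beta V(x^+)\). Hence \(|w_0|^2\le4\beta L^2V(x^+)+|y|^2\), and
\[
V(x)\ge(1-r^2-16\varepsilon\beta L^2)\big(V(x^+)+|y|^2\big).
\]

Finally, \(|K(\Pi)x-u^*|\le Lr|x|/\varepsilon\le\varepsilon|x|\) by \eqref{eq:N} and \(\rho\ge L\). We have \(\|\Theta+B_w\Delta\Gamma\|\le2L^2\) and \(|x|^2\le V(x)\). Replacing \(u^*\) by \(K(\Pi)x\) therefore changes \((V(x^+)+|y|^2)^{1/2}\) by at most \(5\sqrt\beta L^2\varepsilon V(x)^{1/2}\). The claim follows. \qed
\end{pf}

\subsection{Distributed Controller Synthesis}

\begin{thm}\label{thm:main}
Consider \eqref{eq:sys} under Assumptions~\ref{as:data}, \ref{as:bounds} and \ref{as:comm}. Let \(\beta\ge1\), \(\delta,\alpha\in(0,1)\) and \(\ell=\log(2M/\alpha)\). For each benchmark \(\gamma\in\{\gamma_{\rm s},\gamma_{\rm u}\}\), there is a randomized protocol that determines a gain \(K\) such that, with probability at least \(1-\alpha\):
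\begin{enumerate}[(i)]
\item if no agent rejects, then \(K\) has a certificate \(P\preceq4\beta I\);
\item if \(\gamma<\infty\), then no agent rejects and
\[
\tr(B_d^\top PB_d)\le(1+\delta)\gamma^2.
\]
\end{enumerate}
The protocol takes at most \(C\ell\) rounds. In each round, an agent sends at most \(C\ell^3\) real numbers, performs at most \(C\ell^3\) arithmetic operations, and solves at most one convex program in at most \(C\) variables.

For \(\gamma_{\rm s}\), the gain has range one and \(P\) is block-diagonal. For \(\gamma_{\rm u}\), the gain has range at most \(C\), and \(Kx\) is evaluated in at most \(C\) rounds. Here \(C\) is polynomial in \(L\), \(\beta\) and \(1/\delta\), and does not otherwise depend on the graph or the data.
\end{thm}

\begin{pf}
When \(\gamma<\infty\), fix a feasible point of the corresponding problem with cost at most \((1+\varepsilon)\gamma^2\).

\emph{Structured benchmark.} Let \(z_i=(E_i,Y_i,\Pi_i)\), where \(Y_i\) is the \(i\)th block row of \(Y\). Define \(\mathcal Z_i\) by
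\[
\beta^{-1}I\preceq E_i\preceq I,\quad\|Y_i\|\le1,\quad
\Pi_i\in\mathcal P_i,\quad\|\Pi_i\|\le\Lambda.
\]
Run the solver with \(\mathcal L=\mathcal Q\) and \(f_i=\tr(B_{d,i}^\top E_i^{-1}B_{d,i})\). The form is local: one round gives \(Gw\), \(q_{\mathcal N_i}\) and hence \(\Psi q\), and a second gives \(G^\top\Psi q\) and \(\Psi^\top(Gw+e)\). Its absolute row sums are at most \(C\), and \(D,F\le CM\).

Set \(K=YE^{-1}\) at the returned point. If no agent rejects, Theorem~\ref{thm:solver} and Lemmas~\ref{lem:Q} and \ref{lem:repair} give a certificate \((1+O(\varepsilon\beta^2L^2))E^{-1}\). This proves (i).

At the fixed feasible point, \eqref{eq:bounded} shows that the part of \(\mathcal Q\) not involving \(\Pi\) has norm at most \(L+2\le4L^2\). Lemma~\ref{lem:clip} thus gives \(z^*\in\mathcal Z\) with the same cost and \(\mathcal Q\succeq-\varepsilon I\). By Theorem~\ref{thm:solver} and \(\gamma\ge1\), no agent rejects and \(f(\bar z)\le(1+2\varepsilon)\gamma^2\). This proves (ii) when \(c_0\) is large enough.

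\emph{Unstructured benchmark.} The objective
\[
\varphi(\Pi)=\tr(B_d^\top P(\Pi)B_d)
\]
is not separable. We minimize it by the method of \cite{FW}, using the solver for each linear subproblem. The matrix \(\mathcal L_{\rm u}\) is local, since \(\Pi_i\) acts only on coordinates of agent \(i\), and a product with \(\mathcal L_{\rm u}\) needs one application of \(G\) and one of \(G^\top\). On \(\mathcal C\),
\begin{equation}\label{eq:range}
1\le\|B_d\|_F^2\le\varphi\le2\beta\|B_d\|_F^2\le CM.
\end{equation}

Fix \(\Pi\in\mathcal C\). Let \(\mathcal Bd=(B_dd,\mathbf0)\) and \(W=J(\Pi)^{-1}\mathcal B\). Then \(\varphi(\Pi)=\tr(\mathcal B^\top W)\) and \(\|W\|_F^2\le\varphi(\Pi)/\varepsilon\). Define the linear function \(\lambda(\Pi')=\langle WW^\top,\widehat{\Pi'}\rangle\). The identity
\[
(J-S)^{-1}=J^{-1}+J^{-1}SJ^{-1}+J^{-1}S(J-S)^{-1}SJ^{-1}
\]
and the bounds \(\varepsilon I\preceq J\preceq\rho I\) on \(\mathcal C\) give, for \(\Pi'\in\mathcal C\) and \(\sigma\in[0,1]\),
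\begin{multline}\label{eq:smooth}
0\le\varphi(\Pi+\sigma(\Pi'-\Pi))-\varphi(\Pi)\\
-\sigma\lambda(\Pi'-\Pi)\le\sigma^2\kappa^2\varphi(\Pi).
\end{multline}

To estimate \(\lambda\), run \eqref{eq:rich} in parallel for \(x=B_dg\) with \(C\ell\) fresh Gaussian vectors \(g\). Let \(\hat\lambda(\Pi')\) be the sample mean of \((v^N)^\top\widehat{\Pi'}v^N\). This function is separable, and each agent knows its own term. We have \(v^N=\widetilde Wg\), where \(\|\widetilde W\|_F\le\|W\|_F\) and \(\|\widetilde W-W\|_F\le r\|W\|_F\). Lemma~\ref{lem:sketch} with \(\nu=\varepsilon/(3\kappa)\) shows that, throughout \(\mathcal Z_{\rm u}\),
\[
|\hat\lambda-\lambda|\le(\nu+2r)\rho\|W\|_F^2\le\varepsilon\varphi(\Pi).
\]
In particular, \(|\hat\lambda|\le(\kappa+1)\varphi(\Pi)\), so we may take \(F=CM\).

The protocol obtains its initial \(\Pi\) by running the solver on \(\mathcal L_{\rm u}\) with objective zero. It then repeats the following step: run the solver with objective \(\hat\lambda\), call the result \(\Pi'\), and replace \(\Pi\) by \(\Pi^+=\Pi+\sigma(\Pi'-\Pi)\), where \(\sigma=\varepsilon/\kappa^2\). After \(\lceil2\sigma^{-1}\log(2\beta/\varepsilon)\rceil\le C\) steps it returns \(K(\Pi)\). The failure probability \(\alpha\) is divided equally among the solver calls and the estimates.

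If no agent rejects, all iterates lie in \(\mathcal C\). Lemmas~\ref{lem:sufficient} and \ref{lem:repair} then give a certificate \((1+O(\varepsilon\beta^2L^2))P(\Pi)\), which proves (i).

If \(\gamma<\infty\), take \(\Pi^*\) from Lemma~\ref{lem:necessary}. By Theorem~\ref{thm:solver}, no agent rejects and \(\hat\lambda(\Pi')\le\hat\lambda(\Pi^*)+\varepsilon\) at every step. Since \(\varphi\ge1\), the left inequality in \eqref{eq:smooth} gives
\[
\lambda(\Pi'-\Pi)\le\varphi(\Pi^*)-(1-3\varepsilon)\varphi(\Pi).
\]
The right inequality then gives
\[
\varphi(\Pi^+)\le\big(1-\sigma(1-4\varepsilon)\big)\varphi(\Pi)+\sigma\varphi(\Pi^*).
\]
By \eqref{eq:range}, the initial value is at most \(2\beta\varphi(\Pi^*)\). The final value is therefore at most \(((1-4\varepsilon)^{-1}+\varepsilon)\varphi(\Pi^*)\). Since \(\varphi(\Pi^*)\le(1+\varepsilon)\gamma^2/(1-\beta\varepsilon)\), this proves (ii) when \(c_0\) is large enough.

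In both protocols there are at most \(C\) solver calls, each with \(T,T',m\le C\ell\). The resource bounds follow. \qed
\end{pf}

\begin{rem}
The counts exclude the initial local computation of the data multiplier. The dependence on \(\delta\) is not optimized: for fixed \(L\) and \(\beta\), the structured protocol takes \(O(\delta^{-6}\log(2M/(\alpha\delta)))\) rounds, and the unstructured one has a larger exponent. Synthesis messages consist of probe entries and their products with local matrices. No dataset is transmitted, but we make no formal privacy claim.
\end{rem}

\section{Examples and a Lower Bound}\label{sec:examples}

In this section each subsystem has two scalar states \(x_i=(a_i,b_i)\), a scalar input and a scalar uncertainty. We verify feasibility with the following standard argument.

\begin{lem}\label{lem:primal}
Let \(\bar\delta_i=\bar\delta\) for all \(i\), let \(\tau>0\), and let \(0\prec P\preceq\beta I\). Suppose that, for all \(x\) and \(\omega\), with \(\xi=(x,Kx)\),
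\[
V(\Theta\xi+B_w\omega)+|y|^2+\tau\bar\delta|\Gamma\xi|^2\le V(x)+\tau|\omega|^2.
\]
Then \(E=P^{-1}\) and \(Y=KE\) are feasible for \eqref{eq:central} with a multiple of the prior multiplier.
\end{lem}

\begin{pf}
Take \(x=Eq\) and \(\omega=B_w^\top p/\tau\). Bound the three terms on the left from below using \(V(x')\ge2p^\top x'-p^\top Ep\) and
\begin{align*}
|y|^2&\ge2(H^\top h+e)^\top\xi-|h|^2-|e|^2,\\
\tau\bar\delta|\Gamma\xi|^2&\ge2\zeta^\top\Gamma\xi-|\zeta|^2/(\tau\bar\delta).
\end{align*}
This gives \(\mathcal Q\ge0\) with \(\pi=(\bar\delta|B_w^\top p|^2-|\zeta|^2)/(\tau\bar\delta)\). \qed
\end{pf}

\subsection{Both Improvements Are Strict}

Consider a ring of \(M\ge3\) subsystems with \(H=0\), \(B_d=I\), \(|\Delta_i|\le1/10\) and true value \(\Delta=0\). The dataset is arbitrary, and we omit \(d\) from the equations.

\emph{First example.} Let
\[
a_i^+=\tfrac13(a_{i-1}+a_i-a_{i+1})+\Delta_ia_i,\qquad b_i^+=2b_i+u_i.
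\]
The nominal matrix \(A_0\) acting on \(a\) is \(I/3\) plus a skew-symmetric matrix of norm at most \(2/3\). Hence \(\|A_0\|^2\le5/9\) and \(5|A_0a+\omega|^2\le\frac{10}3|a|^2+30|\omega|^2\). Lemma~\ref{lem:primal} applies with \(u=-2b\), \(P=5I\) and \(\tau=30\). Thus \(\gamma_{\rm s}^2\le10M\) for \(\beta=5\).

The LMIs of \cite{NT} are infeasible here. By their theorem and their block-diagonal coupling bound, a solution would give positive definite forms \(V_i\) and matrices \(S_{ij}\), with \(\sum_{i\in\mathcal N_j}S_{ij}\preceq0\), such that the true closed loop satisfies
\[
V_i(x_i^+)-V_i(x_i)+|y_i|^2\le\textstyle\sum_{j\in\mathcal N_i}x_j^\top S_{ij}x_j.
\]
Let \(\bar x_j\) minimize \(V_j\) subject to \(a_j=1\). Evaluate the \(i\)th inequality at \((\bar x_{i-1},\bar x_i,-\bar x_{i+1})\). Then \(a_i^+=1\), so the left side is at least one. The sign change does not affect the right side. Summing over \(i\) gives \(M\le0\), a contradiction.

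\emph{Second example.} Let
\[
a_i^+=(1+\Delta_i)a_i+b_{i+1},\qquad b_i^+=u_i.
\]
No gain has a block-diagonal certificate. Indeed, let \(x\) be supported on subsystem \(i\) and minimize \(V_i\) subject to \(a_i=1\). At \(\Delta=0\) we get \(a_i^+=1\), so \(V(x^+)\ge V(x)\). Hence \(\gamma_{\rm s}=\infty\) for every \(\beta\).

Now put \(c_i=a_i+b_{i+1}\), \(u_{i+1}=-c_i\) and \(V=4|a|^2+11|c|^2\). Then \(a^+=c+\omega\) and \(c^+=\omega\), so \(V(x^+)\le8|c|^2+19|\omega|^2\). Also \(|y|^2\le3|a|^2+3|c|^2\). Lemma~\ref{lem:primal} applies with \(\tau=19\), and \(\gamma_{\rm u}^2\le26M\) for \(\beta=26\).

\subsection{Logarithmically Many Rounds Are Necessary}

\begin{thm}\label{thm:lower}
For every \(R\ge1\) there are \(L\), \(\beta\), \(c>0\) and infinitely many \(M\) with the following property. Suppose that a protocol, on every instance of size \(M\) satisfying our assumptions and \(\gamma_{\rm s}<\infty\), finds with probability at least \(2/3\) a gain that has a certificate of cost at most \(R\gamma_{\rm s}^2\). Suppose also that agent \(i\) knows \(K_{ii}\) at the end. Then the protocol takes at least \(c\log M\) rounds. This holds even if messages are unbounded, the graph is known to all agents, and the gain and certificate are unstructured.
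\end{thm}

\begin{pf}
Fix an integer \(k\ge(800R)^2\). There are arbitrarily large \(k\)-regular graphs whose girth is at least a positive constant, depending on \(k\), times \(\log M\) (\cite{ES}). Passing to the bipartite double cover, we may take them bipartite. For edge signs \(\sigma_{ij}=\sigma_{ji}\in\{\pm1\}\), let \(A_\sigma\) be the signed adjacency matrix. By \cite{MSS}, every \(k\)-regular bipartite graph has a signing \(\sigma^*\) with \(\|A_{\sigma^*}\|\le2\sqrt{k-1}\).

Take an empty dataset, \(\bar\delta_i=1\), and
\begin{gather*}
a_i^+=d_i,\qquad b_i^+=\Delta_i(a_i+u_i),\\
H_i\xi=\big(k^{3/4}u_i,\,(A_\sigma b)_i\big).
\end{gather*}
Put \(\beta=1+k^2\) and draw independent uniform vertex signs \(g_i\). In family 0, let \(\sigma_{ij}=g_ig_j\). In family 1, let \(\sigma_{ij}=g_ig_j\sigma_{ij}^*\).

In family 0, Lemma~\ref{lem:primal} applies with \(u=-a\), \(\tau=1+k^2\) and \(V=(2+k^{3/2})|a|^2+\tau|b|^2\). Hence \(\gamma_{\rm s}^2\le2k^{3/2}M\). In family 1, it applies with \(u=0\), \(\tau=4k-1\) and \(V=4k|a|^2+\tau|b|^2\). Hence \(\gamma_{\rm s}^2\le4kM\).

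For any gain, let \(t_i\) be the coefficient of \(a_i\) in \(u_i\), and let \(\psi\) be the fraction of agents with \(t_i\ge-1/2\). The cost of a certificate equals \(\mathbb E_aV(a,0)\), where \(a\) is uniform on \(\{\pm1\}^M\). By \eqref{eq:cert}, \(V(a,0)\) bounds the output energy from this initial state for every \(\Delta\in\mathcal U\). The first output alone shows that the cost is at least
\[
k^{3/2}\textstyle\sum_it_i^2\ge k^{3/2}(1-\psi)M/4.
\]
Success in family 1 therefore requires \(1-\psi\le16R/\sqrt k\), and so \(\psi\ge0.9\).

In family 0, choose \(\Delta_i=g_i\operatorname{sign}(a_i+u_i)\) for each \(a\). Then
\[
|A_\sigma b^+|^2\ge\frac{(g^\top A_\sigma b^+)^2}{M}
=\frac{k^2}{M}\Big(\sum_i|a_i+u_i|\Big)^2.
\]
We have \(\mathbb E_a|a_i+u_i|\ge|\mathbb E_aa_i(a_i+u_i)|=|1+t_i|\). By Jensen's inequality, the cost is at least \(k^2\psi^2M/4\). Success therefore requires \(\psi^2\le8R/\sqrt k\), and so \(\psi\le0.1\).

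Averaging over \(g\) and the protocol's randomness, we find \(\mathbb E\psi\ge0.6\) in family 1 and \(\mathbb E\psi\le0.4\) in family 0. After \(n\) rounds, however, \(t_i\) depends on the instance only through the signs of edges incident to vertices within distance \(n\) of \(i\). If \(2n+2\) is less than the girth, these edges form a tree. Their signs are then independent and uniform in both families, so \(\mathbb E\psi\) is the same in both. Thus \(2n+2\) is at least the girth. \qed
\end{pf}

Since \(\gamma_{\rm u}\le\gamma_{\rm s}\), the bound also applies to the unstructured benchmark. There, \(K_{ii}\) is determined by the models and multipliers within distance \(C\) of agent \(i\), so requiring it to be known adds at most \(C\) rounds.

\section{Conclusion}

Under uniform bounds and a positive definite stage cost, agents that talk only to their neighbors can come arbitrarily close to the centralized gray-box LMI optimum, with high probability. At fixed accuracy, the worst-case number of rounds is of order \(\log M\), and the effort per agent is polylogarithmic. The benchmark retains the conservatism of a common Lyapunov function and of the multipliers. Our constants are large, and we have not tested the protocols numerically. The best dependence on the accuracy and the effect of quantized messages remain open.

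\end{document}
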